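# The Distribution of General Estimators in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Xu showed that a Ridge(less) estimator is distributed like an estimator in a Gaussian sequence model with inflated noise, and that tuning it for prediction also tunes it for other tasks. Results of this kind are known for particular families of estimators.

This paper proves one for all estimators at once. Take $m$ samples from a Gaussian design of any dimension and covariance, with a signal drawn from any prior of bounded signal-to-noise ratio. We couple the regression to a single sequence model with two properties. The sequence observation carries $o(m)$ nats about the signal beyond the data. Every statistic of $o(m^2)$ bits carries $o(m)$ nats beyond the sequence observation. The order $m^2$ is sharp.

When the effective noise is asymptotically constant, this identifies the law of every prediction-optimal estimator. If moreover the prior is log-concave and the dimension is $o(m^2)$, every bounded estimator has, jointly with the signal, approximately the law of a sequence model estimator. The optimal risks of the two models then agree for all Lipschitz losses, and one cross-validated statistic, built from predictors alone, attains them all.

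## 1. Introduction

### 1.1. Overview

We observe
$$Y_i=X_i^\top\mu_0+\sigma\xi_i,\qquad 1\le i\le m,$$
with independent $X_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ and $\xi_i\sim\mathcal N(0,1)$. We take $\Sigma\succ0$ and $\sigma>0$ to be known. With $\theta=\Sigma^{1/2}\mu_0/\sigma$, the model becomes
$$y_i=\langle x_i,\theta\rangle+\xi_i,\qquad x_i\sim\mathcal N(0,I_n),\tag{1.1}$$
and squared Euclidean error is prediction risk. The associated sequence model at precision $t$ is
$$Z_t=t\theta+B_t,\tag{1.2}$$
where $B$ is a standard Brownian motion. Thus $Z_t/t=\theta+t^{-1/2}g$ with $g\sim\mathcal N(0,I_n)$.

For $m\asymp n$, Han and Xu [HX23] proved that a Ridge(less) estimator behaves like a Ridge estimator in (1.2), where $m/t$ equals one plus its prediction risk. They also found that, for most signals in the unit ball, the penalty that is best for prediction is best for estimation, in-sample error and the length of debiased intervals. They proposed this as a first step towards a wider theory of cross-validation.

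Both findings suggest that regression itself is a sequence model, with a noise level set by the best prediction risk. Taken literally this is false, because the data can hold order $m$ more nats about $\theta$ than that sequence model does. We show that the suggestion is nevertheless correct for estimators: the surplus cannot be recorded in $o(m^2)$ bits.

### 1.2. Distribution of general estimators

Let $D$ denote the data and let $\theta\sim\pi$. The arbitrary prior $\pi$ replaces the uniform measure that defines "most signals" in [HX23]. Theorem 2.1 couples $D$ with an exact sequence model observation $\mathcal Z$ so that
$$I(\theta;\mathcal Z\mid D)=o(m),\qquad I(\theta;A\mid\mathcal Z)=o(m)\tag{1.3}$$
for every statistic $A$ of $o(m^2)$ bits. No convexity, stability or algorithmic form is required of $A$, and no relation between $m$ and $n$ is assumed. Proposition 2.2 shows that the second bound fails at order $m^2$.

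### 1.3. General risk formulae

The information bounds yield statements about laws and risks when the effective precision is asymptotically constant. Every prediction-optimal estimator is then close in $L^2$ to the sequence model posterior mean (Theorem 3.1).

For log-concave priors, and for bounded product priors, every statistic of $o(m^2)$ bits can be reproduced in the sequence model after moving the signal by $o(1)$. The two models then have the same optimal risk for every Lipschitz loss, convex or not (Theorem 3.2).

### 1.4. Cross-validation: optimality for every loss

The reduction from regression to (1.2) is a sequential form of cross-validation. Each fold is replaced in turn by a debiased vector, using a predictor trained without that fold. For every signal, the output is contiguous to a Gaussian observation. Its precision depends on the predictors only through their prediction errors (Theorem 4.1). Together with (1.3), this explains why tuning for prediction suffices, and it extends the comparison from a regularization path to all estimators.

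### 1.5. Further literature

#### 1.5.1. Relation to mean-field asymptotics

Sequence model descriptions are known for Ridge [HX23] and the Lasso [MM21, CMW23]. Lower bounds of the same type hold for first order methods [CMW20].

For i.i.d. priors, Guo and Verdú [GV05] predicted that optimal estimation decouples into scalar channels. The mutual information and quadratic risk were established in [RP16, BMDK17, BKM+19], and posterior marginals are studied in [CFLM23, SS26]. Formulae for structured priors were proposed in [Ree17] and proved for invariant matrix priors in [XMZK25]. These works treat a specified estimator, class of algorithms or functional. To our knowledge, the second bound in (1.3) is new even for i.i.d. priors.

Proposition 7.1, a tool in our proof, is a version of their replica formula. Its proof uses the sample-by-sample approach of [RP16] and the contact point argument of Mourrat [Mou21].

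#### 1.5.2. Relation to asymptotic equivalence and memory bounds

Le Cam equivalence of regression and white noise [BL96] covers all statistics, in regimes of vanishing risk. At constant risk, Proposition 2.2 shows that some restriction on the statistic is necessary.

Quadratic memory thresholds for regression appear in [SSV19]. The closest work is [OAI26]. For noiseless measurements and priors of bounded density on the sphere, it bounds the information in a message $W$, given an auxiliary projection, by $O(H(W)/n+n)$. We take from it the idea of using posterior replicas against short messages. Its additive term has the order of the quantity that we determine exactly. Our calculation with many nearly orthogonal replicas follows an idea of Subag [Sub18], and our Gaussian conditioning step is in the spirit of [Bol14].

### 1.6. Organization

Section 2 states the coupling theorem. Sections 3 and 4 give its consequences for risks and cross-validation. Section 5 outlines the argument, and Sections 6–9 contain the proofs.

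### 1.7. Notation

$B_n(K)$ is the Euclidean ball of radius $K$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. $W_1$ is the Euclidean Wasserstein distance, and $\mathrm{mmse}(\theta\mid\cdot)=\mathbb E\|\theta-\mathbb E[\theta\mid\cdot]\|^2$. Constants $C$ depend only on $K$ and may change between lines.

## 2. Distribution of general estimators

### 2.1. Some definitions

Let $D_k=(x_i,y_i)_{i\le k}$ and $D=D_m$, and let $X$ have rows $x_1,\dots,x_m$.

A *statistic* $A$ is a possibly randomized function of $D$. On a larger probability space, it is always drawn conditionally independently of everything else given $D$. Its *length* is $I(D;A)$, which is at most $\log|\mathcal A|$ if $A$ takes values in a finite set $\mathcal A$.

In the sequence model, write
$$\pi_t(d\vartheta\mid z)\propto e^{\langle z,\vartheta\rangle-t\|\vartheta\|^2/2}\pi(d\vartheta),\qquad \hat\theta^{\rm seq}_t=\mathbb E[\theta\mid Z_t],\qquad \mathrm{err}_t(\theta)=\mathbb E\big[\|\hat\theta_t^{\rm seq}-\theta\|^2\mid\theta\big].$$
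The endpoint $Z_t$ is sufficient for the path $Z_{[0,t]}$.

### 2.2. Working assumption

**Assumption A.** Model (1.1) holds, and $\theta\sim\pi$ is independent of the design and noise. The prior $\pi$ is supported in $B_n(K)$ for some $K\ge1$.

We put $\Lambda=1+4K^2$.

### 2.3. The fixed point equation

For sample size $k$, the analogue of the noise equation of [HX23] is
$$k/t=1+\mathrm{err}_t(\theta).\tag{2.1}$$
It may have several solutions. They are the critical points of
$$\mathsf P_k(t;\theta)=\frac12\int_0^t\mathrm{err}_v(\theta)\,dv+c_k(t),\qquad c_k(t)=\frac12\Big(t-k+k\log\frac kt\Big).$$
The *effective precision* $t_k(\theta)$ is the smallest global minimizer of $\mathsf P_k(\cdot\,;\theta)$.

Since $0\le\mathrm{err}_t\le4K^2$, we have $t_k\in[k/\Lambda,k]$, and $|\partial_t\mathsf P_k|\le\Lambda/2$ on this interval. The map $k\mapsto t_k(\theta)$ is nondecreasing, because $\mathsf P_{k'}-\mathsf P_k$ is strictly decreasing in $t$ for $k'>k$.

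### 2.4. The coupling theorem

**Theorem 2.1.** *Suppose Assumption A holds. Let $\epsilon\in(0,1)$ and $m\ge\epsilon^{-200}$. Put*
$$N=m+\lceil\epsilon m\rceil,\qquad T=\lceil t_N(\theta)\rceil,\qquad \mathcal Z=(T,Z_{[0,T]}).$$
*The pairs $(\theta,D)$ and $(\theta,\mathcal Z)$ can be realized on one probability space, with the same $\theta$, so that:*

1. $I(\theta;\mathcal Z\mid D)\le C\epsilon m$.
2. *Every statistic $A$ satisfies*
$$I(\theta;A\mid\mathcal Z)\le C\epsilon m+\frac{I(D;A)}{\epsilon^2m}.$$

Given a length budget of order $o(m^2)$, letting $\epsilon\to0$ slowly yields (1.3). Using $N$ in place of $m$ makes the theorem valid even at a phase transition. We have not optimized the exponent $200$.

**Proposition 2.2.** *Let $n=m$ and let $\pi$ be uniform on $\{\pm n^{-1/2}\}^n$. There are absolute constants $c,C,\epsilon_0>0$ and a statistic $A$ of length at most $Cm^2$ with the following property. If $\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-200}$, then $I(\theta;A\mid\mathcal Z)\ge cm$ under every coupling.*

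**Remark.** The natural scale in Theorem 2.1 is $m$ nats, so its main use is at risks of constant order. It gives no relative error bounds for vanishing risks. The proof uses Gaussianity of the design and of the noise.

## 3. General risk formulae

In this section $m\to\infty$ with $K$ fixed, while $n$ and $\pi$ may depend on $m$.

### 3.1. Prediction-optimal estimators

**Assumption B.** There is a deterministic $t_*=t_*(m)\in[m/\Lambda,m]$ such that $t_k(\theta)/t_*\to1$ in probability whenever $k/m\to1$.

Here is a sufficient condition. Suppose the $\pi$-variances of $1$-Lipschitz functions tend uniformly to zero. Suppose also that $m^{-1}\mathbb E\,\mathsf P_m(\lambda m;\theta)$ converges to a function of $\lambda$ with a unique minimizer. Then Assumption B holds, because $\mathsf P_m(\lambda m;\theta)/m$ is locally uniformly Lipschitz in $(\lambda,\theta)$; see Section 6.1.

Put $r_*=m/t_*-1$.

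**Theorem 3.1.** *Suppose Assumptions A and B hold, and fix $H_m=o(m^2)$. There is a coupling of $(\theta,D)$ and $(\theta,Z_{t_*})$ such that:*

1. *$I(\theta;Z_{t_*}\mid D)=o(m)$, and $I(\theta;A\mid Z_{t_*})=o(m)$ uniformly over statistics of length at most $H_m$.*
2. *$\mathrm{mmse}(\theta\mid D)=r_*+o(1)$, and uniformly over statistics $\tilde\theta$ with values in $B_n(K)$,*
$$\mathbb E\|\tilde\theta-\theta\|^2=r_*+\mathbb E\|\tilde\theta-\hat\theta^{\rm seq}_{t_*}\|^2+o(1).$$

Part (2) restricts neither the length nor the dimension. It shows that, for a prediction-optimal $\tilde\theta$, the laws of $(\theta,\tilde\theta)$ and $(\theta,\hat\theta_{t_*}^{\rm seq})$ merge in quadratic Wasserstein distance.

### 3.2. All estimators and all Lipschitz losses

**Assumption C.** There is a fixed increasing concave function $\omega$, with $\omega(0+)=0$, such that for all probability measures $\nu$, all $z$ and all $t\in[m/(2\Lambda),m]$,
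$$W_1\big(\nu,\pi_t(\cdot\mid z)\big)\le\omega\big(\mathrm{KL}(\nu\,\|\,\pi_t(\cdot\mid z))/m\big).$$

This holds in two standard cases.

- **Log-concave priors.** The posterior is $t$-strongly log-concave, so $W_1^2\le2\,\mathrm{KL}/t$ by Talagrand's inequality [OV00]. This includes $\mu_0$ uniform on any convex body, with any $\Sigma$ allowed by Assumption A.
- **Product priors** on $[-K/\sqrt n,K/\sqrt n]^n$, with $m\le Kn$. The posterior is a product measure. Marton's inequality [Mar86] gives a coupling with mean Hamming distance at most $\sqrt{n\,\mathrm{KL}/2}$, so $W_1\le2K(\mathrm{KL}/2n)^{1/4}$.

A *loss* is a function $\mathsf L:B_n(K)\times\mathcal A\to[0,2K]$, with $\mathcal A$ finite, that is $1$-Lipschitz in its first argument. Let $\mathsf R^{\rm reg}(\mathsf L)$ and $\mathsf R_t^{\rm seq}(\mathsf L)$ be its Bayes risks given $D$ and given $Z_t$.

**Theorem 3.2.** *Suppose Assumptions A–C hold.*

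1. *Let $A$ be a statistic of length $o(m^2)$. There is a pair $(\theta',Z)$ with the law of $(\theta,Z_{t_*})$ such that $A$ is conditionally independent of $\theta'$ given $Z$, and $\mathbb E\|\theta-\theta'\|\to0$.*
2. *For every sequence of losses with $\log|\mathcal A|=o(m^2)$,*
$$\mathsf R^{\rm reg}(\mathsf L)=\mathsf R^{\rm seq}_{t_*}(\mathsf L)+o(1).$$

In part (1), $A$ is exactly a randomized sequence model estimator of $\theta'$.

The ball $B_n(K)$ has an $a$-net of size $(3K/a)^n$ for $a\le K$. If $n=o(m^2)$, every estimator with values in the ball can therefore be rounded, with error $o(1)$, to one of length $o(m^2)$. Part (2) then covers the weighted losses $n^{1/2-1/q}\|\mathsf A(\tilde\theta-\theta)\|_q$ with $1\le q\le2$ and $\|\mathsf A\|_{\rm op}\le1$. It also covers every other bounded loss that is Lipschitz in both arguments.

## 4. Cross-validation: optimality for every loss

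### 4.1. Sequential cross-validation

Take a fold $(X_\circ,y_\circ)$ of $b$ samples, a predictor $p\in B_n(K)$ and a target precision $\delta\le b$. Put $e=y_\circ-X_\circ p$ and $\kappa=\delta\|e\|^2/b^2$. If $\kappa>1$, *abort*. Otherwise *convert* the fold into
$$\hat\zeta=\delta\big(p+X_\circ^\top e/b\big)+\sqrt{\delta(1-\kappa)}\,g,\qquad g\sim\mathcal N(0,I_n).\tag{4.1}$$
Append $\hat\zeta$ to a synthetic path $\hat Z$ as an increment of duration $\delta$, and fill in that interval with an independent Brownian bridge.

Fix $\epsilon\in(0,1/10)$, and let $L=\lceil C_0\epsilon^{-3}\rceil$ with $C_0=C_0(K)$ large. Split the data into an initial fold of size $b_0=\lfloor\epsilon m\rfloor$ and $L$ folds of size $b=\lfloor(1-\epsilon)m/L\rfloor$. Put
$$j=\lfloor b_0/\Lambda\rfloor,\qquad b'=\lfloor(1-\epsilon)b\rfloor,\qquad h=\sqrt{jm/L}.$$
For each multiple $\lambda$ of $1/L$ in $[1/\Lambda,1]$, perform the following run.

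1. Convert the initial fold with $p=0$ and $\delta=j\lambda$.
2. For $\ell=1,\dots,L$, convert fold $\ell$ with $\delta=b'\lambda$. To obtain its predictor, compute the posterior mean from $(L-\ell)b'$ samples in later folds and from $\hat Z_v$, treating $\hat Z_v$ as a genuine observation. Average this over $v\in[s-h,s-b']$, where $s=(j+\ell b')\lambda$.

Output the longest completed path $\hat Z$ and its duration $\hat\tau$. Set $\hat\tau=0$ if all runs abort. The scheme uses posterior means, and we make no claim about its computational cost.

### 4.2. Validation of the scheme

**Theorem 4.1.** *Suppose Assumption A holds and $m\ge m_0(K,\epsilon)$.*

1. *There is an increasing function $\varpi$, depending only on $(K,\epsilon)$, with $\varpi(0+)=0$ and the following property. For every $\theta\in B_n(K)$, every $t>0$ and every measurable set $E$ of paths,*
$$\mathbb P_\theta\big(\hat\tau\ge t,\ \hat Z_{[0,t]}\in E\big)\le\varpi\big(\mathbb P_\theta(Z_{[0,t]}\in E)\big).$$
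2. *As $m\to\infty$, $\mathbb P\big(\hat\tau\ge t_{\lfloor(1-3\epsilon)m\rfloor}(\theta)\big)\to1$, uniformly in $n$ and $\pi$.*
3. *Suppose also Assumptions B and C, and let $\gamma>0$. There are $\epsilon,\eta>0$ such that, for every sequence of losses, the sequence model Bayes rule applied to $\hat Z_{(1-\eta)t_*}$ has risk at most $\mathsf R^{\rm seq}_{t_*}(\mathsf L)+\gamma+o(1)$. Any action may be taken if the path is too short.*

The statistic in part (3) does not depend on the loss. By Theorem 3.2, no procedure of length $o(m^2)$ improves on it by more than $\gamma+o(1)$.

## 5. Proof outlines

### 5.1. Technical tools

Let $\theta$ be bounded, and let the side information $\mathcal F$ be conditionally independent of $Z$ given $\theta$. Then [GSV05, PP09]
$$\partial_tI(\theta;Z_t\mid\mathcal F)=\tfrac12\mathrm{mmse}(\theta\mid\mathcal F,Z_t),\qquad \partial_t\,\mathrm{mmse}(\theta\mid\mathcal F,Z_t)=-\mathbb E\|\mathrm{Cov}(\theta\mid\mathcal F,Z_t)\|_F^2.\tag{5.1}$$
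For a smooth Lipschitz field $\psi$ and $g\sim\mathcal N(0,I_n)$, the second order Stein formula [BZ21] reads
$$\mathbb E\big(\langle g,\psi\rangle-\operatorname{div}\psi\big)^2=\mathbb E\|\psi\|^2+\mathbb E\operatorname{tr}\big((\nabla\psi)^2\big).\tag{5.2}$$
We also use *diminishing returns*: if $Q'$ is conditionally independent of $(Q,\mathcal F)$ given $\theta$, then $I(\theta;Q\mid\mathcal F,Q')\le I(\theta;Q\mid\mathcal F)$.

### 5.2. Proof outline for Theorem 2.1

Write $\lambda=T/N=1/(1+r)$.

(**Step 1**: *Trading samples for precision*.) Exchanging each sample for $\lambda$ units of sequence model precision keeps the optimal prediction error near $r$. This is proved in Section 7.

(**Step 2**: *The coupling*.) We make this exchange fold by fold. A small correction along the prediction error makes each new increment exactly Gaussian. The information lost in the exchange is about $mc_1(\lambda)$.

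(**Step 3**: *Posterior replicas*.) Draw $q$ samples from the posterior. Their deviations from its mean are nearly orthogonal, and in each of these directions the design has variance about $\lambda$ instead of $1$. The replicas therefore reveal about $qmc_1(\lambda)$ nats about $X$.

(**Step 4**: *Short statistics*.) Conditioning on $A$ lowers this total by at most its length. Dividing by $q$ shows that the lost information is still missing once $A$ is known. Since $q$ can be a small multiple of $m$, lengths $o(m^2)$ are allowed.

## 6. Proof preliminaries

### 6.1. The hybrid experiment

In Sections 6 and 7, $D_k$ and $Z$ are conditionally independent given $\theta$. Let $F_{k,s}$ be the log-likelihood ratio of the law of $(D_k,Z_s)$ given $\theta$ to its marginal law, evaluated at the observation. Put
$$f_{k,s}(\theta)=\mathbb E[F_{k,s}\mid\theta],\qquad \hat\theta_{k,s}=\mathbb E[\theta\mid D_k,Z_s].$$
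Then $\mathbb Ef_{k,s}=I(\theta;D_k,Z_s)$. Itô's formula gives
$$F_{k,s'}-F_{k,s}=\frac12\int_s^{s'}\|\theta-\hat\theta_{k,v}\|^2dv+\int_s^{s'}\langle\theta-\hat\theta_{k,v},dB_v\rangle.\tag{6.1}$$
Hence $\mathsf P_k(t;\theta)=f_{0,t}(\theta)+c_k(t)$, and $f_{k,s}$ is nondecreasing and $2K^2$-Lipschitz in $s$. The formula
$$f_{0,t}(\theta)=-\mathbb E_B\log\int e^{\langle B_t,\vartheta\rangle-t\|\vartheta-\theta\|^2/2}\pi(d\vartheta)$$
shows that $f_{0,t}$ is $2Kt$-Lipschitz in $\theta$.

Set $c_0(t)=t/2$. Since $c_k(t)=kc_1(t/k)$ and $c_1$ is convex,
$$c_{k+j}(t+s)\le c_k(t)+c_j(s),\quad\text{with equality if }(t,s)=(k\lambda,j\lambda).\tag{6.2}$$

A *label* $U$ is a function of $\theta$ with finitely many values. On the cell $\{U=u\}$,
$$0\le\mathbb E[f_{k,s}(\theta)\mid U=u]-I(\theta;D_k,Z_s\mid U=u)\le\log\frac1{\mathbb P(U=u)}.\tag{6.3}$$
Indeed, the middle expression is the relative entropy of the law of $(D_k,Z_s)$ given $U=u$ with respect to its marginal law.

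**Lemma 6.1.** $\operatorname{Var}(F_{k,s}\mid\theta)\le C(k+s)$.

*Proof.* Let $\nu$ be the posterior given $(D_{k-1},Z_s)$, and put $\Delta=\langle x_k,\vartheta-\theta\rangle$. Then
$$F_{k,s}-F_{k-1,s}=-\log\int e^{\xi_k\Delta-\Delta^2/2}\nu(d\vartheta).$$
This lies between $-\xi_k^2/2$ and $\int(\Delta^2/2-\xi_k\Delta)\,d\nu$, so its conditional second moment is at most $C$. The same holds for deleting any other sample. Also, $F_{k,s}$ is a $2K\sqrt s$-Lipschitz function of $B_s/\sqrt s$. Apply the Efron–Stein and Gaussian Poincaré inequalities. ∎

### 6.2. The information in one sample

**Lemma 6.2.** *Let $w$ be a centered random vector with $\|w\|\le2K$. Let $y=\langle x,w\rangle+\xi$, with independent standard Gaussian $x$ and $\xi$. For every $\rho\in[0,K^2]$,*
$$I(w;y\mid x)\ge\tfrac12\log(1+\rho)-C\big\{\|\mathrm{Cov}(w)\|_F^2+\mathbb E\big|\|w\|^2-\rho\big|\big\}.$$

*Proof.* Let $P_w$ be the law of $(x,y)$ given $w$. Put $\bar P=\mathbb EP_w$ and $Q=\mathcal N(0,I_n)\otimes\mathcal N(0,1+\rho)$. Then
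$$I(w;y\mid x)=\tfrac12\log(1+\rho)+\frac{\mathbb E\|w\|^2-\rho}{2(1+\rho)}-\mathrm{KL}(\bar P\|Q).$$
Let $E=\{|\|w\|^2-\rho|\le1/4\}$ and $\beta=\mathbb P(E^c)\le4\,\mathbb E|\|w\|^2-\rho|$. The claim is trivial if $\beta>1/2$. Otherwise, let $\bar P_E$ be the mixture conditioned on $E$. Convexity gives
$$\mathrm{KL}(\bar P\|Q)\le\chi^2(\bar P_E\|Q)+C\beta.$$

Let $w,w'$ be independent copies conditioned on $E$, and put
$$a=\frac{\langle w,w'\rangle}{1+\rho},\qquad d=\frac{\|w\|^2-\rho}{1+\rho},\qquad d'=\frac{\|w'\|^2-\rho}{1+\rho}.$$
Then $1-a\ge\frac3{4(1+\rho)}$ and $|d|,|d'|\le\frac1{4(1+\rho)}$. The quadratic form
$$\|x\|^2+(y-\langle x,w\rangle)^2+(y-\langle x,w'\rangle)^2-y^2/(1+\rho)$$
is positive definite in $x$ and has determinant $(1+\rho)\{(1-a)^2-dd'\}>0$. Gaussian integration and Taylor's formula therefore give
$$1+\chi^2(\bar P_E\|Q)=\mathbb E\{(1-a)^2-dd'\}^{-1/2}\le1+\mathbb Ea+C\,\mathbb E(a^2+|dd'|).$$
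Finally, $\mathbb Ea\le\|\mathbb E[w\mid E]\|^2\le C\beta^2$, $\mathbb Ea^2\le4\|\mathrm{Cov}(w)\|_F^2$ and $|dd'|\le|d|$. ∎

### 6.3. The law of one fold

Fix $\theta,p\in B_n(K)$ and a fold $(X_\circ,y_\circ)$ of $b$ samples. Put
$$w=\theta-p,\quad \varsigma^2=1+\|w\|^2,\quad \Omega=I-\frac{ww^\top}{\varsigma^2},\quad e=y_\circ-X_\circ p,\quad \mathsf v=\frac{X_\circ^\top e}{\|e\|},\quad \chi=\frac{\|e\|^2}{b\varsigma^2}.$$

**Lemma 6.3.** *The variable $b\chi$ is chi-squared with $b$ degrees of freedom. Given $e$, we have $\mathsf v\sim\mathcal N(\|e\|w/\varsigma^2,\Omega)$. For every matrix $\mathsf S\succeq0$,*
$$\mathbb E\big[e^{-\operatorname{tr}(X_\circ\mathsf SX_\circ^\top)/2}\mid e,\mathsf v\big]\le\big(\Lambda/\det(I+\mathsf S)\big)^{(b-1)/2}.$$

*Proof.* We have $e\sim\mathcal N(0,\varsigma^2I_b)$ and $X_\circ=ew^\top/\varsigma^2+G\Omega^{1/2}$, with $G$ standard Gaussian and independent of $e$. This gives the first two claims.

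The matrix $X_\circ^\top X_\circ-\mathsf v\mathsf v^\top$ is Wishart with $b-1$ degrees of freedom and covariance $\Omega$, independently of $(e,\mathsf v)$. Its Laplace transform at $\mathsf S/2$ is $\det(I+\mathsf S\Omega)^{-(b-1)/2}$. It remains to note that
$$\det(I+\mathsf S\Omega)=\det\Omega\cdot\det(\Omega^{-1}+\mathsf S)\ge\det(I+\mathsf S)/\Lambda.\qquad∎$$

## 7. Properties of the fixed point equation

### 7.1. A variational formula for the hybrid experiment

Let $\phi_{k,s}(\theta)=\inf_{t>0}\{f_{0,s+t}(\theta)+c_k(t)\}$.

**Proposition 7.1.** *For $m\ge2$, $0\le k\le2m$ and every measurable $s(\theta)\in[0,4m]$,*
$$\mathbb E|F_{k,s(\theta)}-\phi_{k,s(\theta)}(\theta)|\le Cm^{7/8}.$$

*Proof.* For $k=0$ this follows from Lemma 6.1. Let $k\ge1$, and first let $s$ be deterministic. For $0\le j\le k$, define
$$\Psi_j=\inf\big\{H(U)+I(\theta;D_{k-j},Z_{s+t(U)}\mid U)+\mathbb Ec_j(t(U))\big\},$$
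where the infimum is over labels $U$ and functions $t(\cdot)\ge0$. Then $\Psi_0=\mathbb Ef_{k,s}$ and $\Psi_1\le\Psi_0+C$. By (6.3), $\Psi_k\ge\mathbb E\phi_{k,s}$. We claim that
$$\Psi_{j-1}\le\Psi_j+\frac Cj\quad(1\le j\le k),\qquad \Psi_{j+1}\le\Psi_j+\frac{Cm^{1/4}}{\sqrt j}\quad(1\le j<k).\tag{7.1}$$

(**Step 1**: *Regularity at a minimizer*.) Choose $U$ within $1/j$ of the infimum $\Psi_j$. In each cell, choose $t=t(u)$ to minimize exactly. We work in one cell, with its conditional law as the prior.

Put $i=k-j$ and $J(i,v)=I(\theta;D_i,Z_{s+v})$. Given $(D_i,Z_{s+v})$, let $\mathsf C_v$ be the posterior covariance and $V_v$ the squared error of the posterior mean. Put $M(v)=\mathbb EV_v$ and $M=M(t)$. By (5.1), the first and second order conditions are
$$\delta:=\frac tj=\frac1{1+M},\qquad \mathbb E\|\mathsf C_t\|_F^2\le\frac j{t^2}.\tag{7.2}$$
In particular,
$$c_1(\delta)=\tfrac12\log(1+M)-\tfrac12\delta M,\qquad c_{j\pm1}(t\pm\delta)=c_j(t)\pm c_1(\delta).$$

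We test $\Psi_{j\pm1}$ with the same label and with $t\pm\delta$. Either move changes the objective by at most $C$. We may therefore assume that $j$ is large, and that $j\ge C\sqrt m$ when proving the second inequality.

Minimality gives $J(i,t\pm4)-J(i,t)\ge\pm2M-C/j$. Since $M(\cdot)$ is nonincreasing,
$$M(t-2)-M(t+2)\le C/j.\tag{7.3}$$
The Gaussian maximum entropy bound now yields
$$J(i+1,t-\delta)\le J(i,t-\delta)+\tfrac12\log(1+M(t-\delta))\le J(i,t)+c_1(\delta)+C/j.$$
This proves the first inequality in (7.1).

(**Step 2**: *Concentration of the error*.) Let $\nu$ be the posterior given $(D_i,Z_s)$, and let $g$ be an independent standard Gaussian vector. Define
$$G(a)=c_j(a^2)+F_{i,s}-\log\int e^{a\langle g,\vartheta-\theta\rangle-a^2\|\vartheta-\theta\|^2/2}\nu(d\vartheta).$$
Given $\theta$, this has the law of $c_j(a^2)+F_{i,s+a^2}$. Put $a_0=\sqrt t$ and $h=m^{1/4}\le a_0/2$. On $[a_0-h,a_0+h]$ we have $G''\le1+j/a^2+4K^2\le C$. Hence
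$$h|G'(a_0)|\le\sum_\pm\big(G(a_0)-G(a_0\pm h)\big)_++Ch^2.$$

Fix a sign, and let $\Delta(\theta)=\mathbb E[G(a_0)-G(a_0\pm h)\mid\theta]$. Split every cell according to the sign of $\Delta$, and replace $t$ by $(a_0\pm h)^2$ where $\Delta>0$. By (6.3), the objective changes by at most $\log2-\mathbb E\Delta_+$, where the expectation now also averages over cells. Near optimality gives $\mathbb E\Delta_+\le2$. Together with Lemma 6.1, this shows that $\mathbb E|G'(a_0)|\le Cm^{1/4}$.

Realize $Z_{s+t}=Z_s+t\theta+a_0g$. Differentiation and (7.2) give
$$G'(a_0)=a_0(V_t-M)-\big\{\langle g,\hat\theta_{i,s+t}-\theta\rangle-a_0\operatorname{tr}\mathsf C_t\big\}.$$
Since $\nabla_g\hat\theta_{i,s+t}=a_0\mathsf C_t$, formula (5.2) shows that the term in braces has second moment $M+t\,\mathbb E\|\mathsf C_t\|_F^2\le C$. On average over cells, therefore,
$$\mathbb E|V_t-M|\le Cm^{1/4}/\sqrt j.\tag{7.4}$$

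(**Step 3**: *Removing a sample*.) By (5.1) and (7.3), each cell has a point $t'\in[t+1,t+2]$ with $\mathbb E\|\mathsf C_{t'}\|_F^2\le C/j$. Moreover,
$$\mathbb E|V_{t'}-V_t|\le4K\sqrt{M(t)-M(t')}\le C/\sqrt j.$$
Concavity and diminishing returns give
$$J(i-1,t+\delta)\le J(i,t)+\tfrac12\delta M-\{J(i+1,t')-J(i,t')\}.$$
Apply Lemma 6.2, with $\rho=M$, to the centered posterior at $t'$. By (7.4), the right side is at most $J(i,t)-c_1(\delta)+Cm^{1/4}/\sqrt j$ on average over cells. This completes the proof of (7.1).

(**Step 4**: *Individual signals*.) Summing (7.1) gives, for every prior on $B_n(K)$,
$$\mathbb E\phi_{k,s}-Cm^{3/4}\le\mathbb Ef_{k,s}\le\inf_t\{I(\theta;Z_{s+t})+c_k(t)\}+C\log m.\tag{7.5}$$
Label $\theta$ by the sign of $f_{k,s}-\phi_{k,s}$ and by the smallest minimizer in $\phi_{k,s}$, rounded up to an integer. That minimizer lies in $[k/\Lambda,k]$. So there are at most $Cm$ cells, and the rounding costs at most $C$.

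Apply the upper bound in (7.5) to each cell on which $f_{k,s}>\phi_{k,s}$, and use both sides of (6.3). This gives $\mathbb E(f_{k,s}-\phi_{k,s})_+\le C\log m$. The lower bound in (7.5) then implies $\mathbb E|f_{k,s}-\phi_{k,s}|\le Cm^{3/4}$.

Both functions are $2K^2$-Lipschitz in $s$. A grid of order $m^{1/8}$ points yields $\mathbb E\sup_{s\le4m}|f_{k,s}-\phi_{k,s}|\le Cm^{7/8}$. Lemma 6.1 finishes the proof. ∎

### 7.2. Trading samples for precision

Let $1\le j\le N\le2m$ and $0\le k\le N-j$. Let $0<h\le j/(2\Lambda)$ and $0\le d\le h/2$. Let $T=T(\theta)\in[N/\Lambda,N]$ take at most $2m$ values. Define
$$\lambda=\frac TN,\qquad r=\frac1\lambda-1,\qquad s_k=(N-k)\lambda,\qquad \mathsf e=\mathsf P_N(T;\theta)-\min_t\mathsf P_N(t;\theta),$$
$$p_k=\frac1{h-d}\int_{s_k-h}^{s_k-d}\hat\theta_{k,v}\,dv,\qquad \mathcal F_k=(T,D_k,Z_{[0,s_k]}).$$

**Proposition 7.2.** *The following hold.*

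1. *For some $R\ge0$ with $\mathbb ER\le m^{7/8}$,*
$$\|\theta-p_k\|^2\le r+C\Big(\frac hj+\frac{d+\mathsf e+R}h\Big).$$
2. *Let $Q$ be any random variable. Let $Z'$ be a copy of (1.2) that is conditionally independent of $(\mathcal F_k,Q)$ given $\theta$. Then*
$$\frac1h\int_0^h\mathrm{mmse}(\theta\mid\mathcal F_k,Q,Z'_v)\,dv\ge\mathbb Er-C\Big(\frac hj+\frac{\mathbb E\mathsf e+m^{7/8}+I(\theta;Q\mid\mathcal F_k)}h\Big).$$

*Proof.* By (6.2), the quantity $\phi_{k,s}+c_{N-k}(s)$ is at least $\min\mathsf P_N$ for all $s$, and at most $\mathsf P_N(T;\theta)$ at $s=s_k$. Also $c'_{N-k}(s_k)=-r/2$, and $c''_{N-k}\le C/j$ within distance $h$ of $s_k$. Thus
$$\phi_{k,s_k\pm h}-\phi_{k,s_k}\ge\pm hr/2-Ch^2/j-\mathsf e.\tag{7.6}$$

For (1), take the minus sign and use Proposition 7.1 and (6.1). The stochastic integral has second moment at most $4K^2h$, so
$$\int_{s_k-h}^{s_k}\|\theta-\hat\theta_{k,v}\|^2dv\le hr+C(h^2/j+\mathsf e+R).$$
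By Jensen's inequality, the left side is at least $(h-d)\|\theta-p_k\|^2$.

For (2), inequality (6.3) and the chain rule give
$$\mathbb E(f_{k,s_k+h}-f_{k,s_k})-H(T)\le I(\theta;Z'_h\mid\mathcal F_k)\le I(\theta;Q\mid\mathcal F_k)+I(\theta;Z'_h\mid\mathcal F_k,Q).$$
Now use Proposition 7.1, the plus sign in (7.6), and (5.1). ∎

## 8. Proofs for Section 2

### 8.1. Construction of the coupling

We may assume that $\epsilon$ is small in terms of $K$. Otherwise the conditionally independent coupling suffices, since both informations are then at most $Cm$.

Put $j=\lceil\epsilon m\rceil$, and use the notation of Section 7.2 with the $N$ and $T$ of the theorem. Then $\mathsf e\le C$ and $m^{7/8}\le\epsilon^{24}j$.

Choose $m=k_0>k_1>\dots>k_L=0$ with $L\le2\sqrt m$ and $b_\ell:=k_{\ell-1}-k_\ell\le2\sqrt m$. Fold $\ell$ consists of samples $k_\ell+1,\dots,k_{\ell-1}$. Define the predictors $p_k$ with $d=2\sqrt m$ and $h=\epsilon^{10}j$. The two parts of Proposition 7.2, with $Q$ trivial, give
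$$\mathbb E\big|\|\theta-p_{k_\ell}\|^2-r\big|\le C\epsilon^{10}.\tag{8.1}$$

Draw $Z_{[0,s_m]}$ conditionally independently of $D$ given $\theta$. We extend the path while maintaining the following property.

$(\ast_\ell)$ *Given $\theta$, the path $Z_{[0,s_{k_\ell}]}$ has law (1.2) and is independent of $D_{k_\ell}$.*

Suppose $(\ast_{\ell-1})$ holds. The predictor $p=p_{k_\ell}$ uses only $T$, $D_{k_\ell}$ and the path already built. It therefore satisfies (8.1), and it is independent of fold $\ell$ given $\theta$. Apply Lemma 6.3 to this fold, with $b=b_\ell$.

Take new independent variables $g_0\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_n)$. Put $\delta=b\lambda$ and $\alpha=\epsilon^5$, and define
$$\tilde g=\mathsf v-\frac{\|e\|}{\varsigma^2}w+\frac{g_0}\varsigma w,\qquad \zeta_\ell=\delta\theta+\sqrt\delta\big(\sqrt{1-\alpha}\,\tilde g+\sqrt\alpha\,g\big).$$
Given $\theta$, $D_{k_\ell}$ and the existing path, $\tilde g$ is standard Gaussian. Append the increment $\zeta_\ell$, filled in by an independent Brownian bridge of duration $\delta$. Then $(\ast_\ell)$ holds. Since $s_0=T$, the final path has the required law.

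### 8.2. Proof of Theorem 2.1-(1)

Rearranging the definition of $\zeta_\ell$ gives
$$\zeta_\ell=\delta p+\sqrt{\delta(1-\alpha)}\,\mathsf v+\sqrt\delta\,\big(\beta w+\sqrt\alpha\,g\big),\qquad \beta=\sqrt{b\lambda}-\sqrt{1-\alpha}\,\frac{\sqrt{b\chi}-g_0}\varsigma.$$
The first two terms are determined by $T$, $D$ and the earlier path. Given these, the information about $\theta$ in $\zeta_\ell$ is at most $\mathbb E\beta^2\|w\|^2/(2\alpha)$.

By (8.1) and $b\,\mathbb E(\sqrt\chi-1)^2\le2$, we have $\mathbb E\beta^2\le C(b\epsilon^{10}+b\alpha^2+1)$. Summing over folds gives
$$I(\theta;\mathcal Z\mid\mathcal F_m)\le C(m\epsilon^{10}+L)/\epsilon^5\le C\epsilon^5m.\tag{8.2}$$
Also $I(\theta;\mathcal F_m\mid D)\le H(T)+K^2j/2\le C\epsilon m$. This proves part (1). ∎

### 8.3. Proof of Theorem 2.1-(2)

(**Step 1**: *A posterior with small covariance*.) Let $Z'$ be a further copy of (1.2), conditionally independent of everything else given $\theta$. Put $\mathcal M(v)=\mathrm{mmse}(\theta\mid D,\mathcal Z,Z'_v)$.

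By (8.1), $\mathcal M(0)\le\mathbb Er+C\epsilon^{10}$. Apply Proposition 7.2-(2) with $k=m$, $Q=\mathcal Z$ and $h=\epsilon^2j$. By (8.2), the average of $\mathcal M$ over $[0,h]$ is at least $\mathbb Er-C\epsilon^2$. Since $\mathcal M$ is nonincreasing, $\mathcal M(h/2)\ge\mathbb Er-C\epsilon^2$.

There is thus a point $v\le h/2$ with $-\mathcal M'(v)\le C/j$. Put $\mathcal W=(\mathcal Z,Z'_v)$ and $\hat\theta=\mathbb E[\theta\mid D,\mathcal W]$. The Pythagorean identity gives $\mathbb E\|p_{k_1}-\hat\theta\|^2\le C\epsilon^2$. Hence, by (5.1) and (8.1),
$$\mathbb E\|\mathrm{Cov}(\theta\mid D,\mathcal W)\|_F^2\le C/j,\qquad \mathbb E\big|\|\theta-\hat\theta\|^2-r\big|\le C\epsilon.\tag{8.3}$$

Consider a sample $i$, and let $p$ be the predictor of its fold. Estimate $\langle x_i,\theta\rangle$ by $\langle x_i,p\rangle+\frac r{1+r}(y_i-\langle x_i,p\rangle)$. The mean squared error is $\mathbb E[(\|\theta-p\|^2+r^2)/(1+r)^2]$. The conditional mean does at least as well, so
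$$\mathbb E\|X(\theta-\hat\theta)\|^2\le m\,\mathbb E\frac r{1+r}+C\epsilon m.\tag{8.4}$$

(**Step 2**: *The design given $\mathcal W$*.) Let $\mathcal H_\ell$ be generated by $\theta$, $D_{k_\ell}$, $Z_{[0,s_{k_\ell}]}$, $Z'$ and the auxiliary variables of the folds after $\ell$. These $\sigma$-fields decrease in $\ell$. Both $\mathcal W$ and the folds after $\ell$ are $\mathcal H_\ell$-measurable.

Fold $\ell$ enters the $\ell$th increment only through $(e,\mathsf v)$. By $(\ast_{\ell-1})$, the bound of Lemma 6.3 for this fold therefore holds conditionally on $\mathcal H_\ell$. Integrating out folds $1,\dots,L$ in this order gives
$$\mathbb E\big[e^{-\operatorname{tr}(X\mathsf SX^\top)/2}\mid\mathcal W\big]\le\big(\Lambda/\det(I+\mathsf S)\big)^{(m-L)/2}.\tag{8.5}$$
By continuity, this holds almost surely for all $\mathsf S\succeq0$ at once.

(**Step 3**: *Replicas reveal the design*.) Let $q=\lceil\epsilon^2m\rceil$. Draw $\theta_1,\dots,\theta_q$ independently from the posterior given $(D,\mathcal W)$, and let $\bar\theta$ be their average. Put
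$$\mathsf S=\sum_{a\le q}(\theta_a-\bar\theta)(\theta_a-\bar\theta)^\top,\qquad \Gamma_{ab}=\langle\theta_a-\hat\theta,\theta_b-\hat\theta\rangle.$$
The matrix $\mathsf S$ is a function of the replicas alone. The Donsker–Varadhan inequality and (8.5) give
$$I(\theta_1,\dots,\theta_q;D\mid\mathcal W)\ge\frac{m-L}2\,\mathbb E\log\det(I+\mathsf S)-\frac12\mathbb E\operatorname{tr}(X\mathsf SX^\top)-Cm.\tag{8.6}$$
The expected trace is at most $q$ times the left side of (8.4).

Adding $q(\bar\theta-\hat\theta)(\bar\theta-\hat\theta)^\top$ to $\mathsf S$ gives a matrix with the same nonzero eigenvalues as $\Gamma$. Hence
$$\log\det(I+\mathsf S)\ge\log\det(I_q+\Gamma)-q\|\bar\theta-\hat\theta\|^2,$$
and the subtracted term has mean at most $K^2$.

Expand $\log\det(I_q+\cdot)$ along the segment from the diagonal of $\Gamma$ to $\Gamma$. The first derivative vanishes at the start, and all matrices on the segment are positive semidefinite. Therefore
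$$\log\det(I_q+\Gamma)\ge\sum_a\log(1+\Gamma_{aa})-\frac12\sum_{a\ne b}\Gamma_{ab}^2.$$
By (8.3), the right side has mean at least $q\,\mathbb E\log(1+r)-Cq\epsilon-Cq^2/j$.

Now $c_1(\lambda)=\frac12\{\log(1+r)-\frac r{1+r}\}$, and each of $L$, $mq/j$ and $m/q$ is at most $C\epsilon m$. So (8.6) yields
$$\frac1qI(\theta_1,\dots,\theta_q;D\mid\mathcal W)\ge m\,\mathbb Ec_1(\lambda)-C\epsilon m.\tag{8.7}$$

(**Step 4**: *Short statistics*.) Given $(D,A,\mathcal W)$, the replicas are independent, and each has the conditional law of $\theta$. Also $I(D;A\mid\mathcal W)\le I(D;A)$. The chain rule gives
$$I(\theta_1,\dots,\theta_q;D\mid\mathcal W)\le I(D;A)+q\,I(\theta;D\mid A,\mathcal W).$$
Combining this with (8.7), we obtain
$$I(\theta;D\mid A,\mathcal W)\ge m\,\mathbb Ec_1(\lambda)-C\epsilon m-I(D;A)/q.\tag{8.8}$$

For the matching upper bound, note that $\phi_{m,0}\le f_{0,T}+mc_1(\lambda)$, and that $I(\theta;\mathcal Z)\ge\mathbb Ef_{0,T}$ by (6.3). Proposition 7.1 and part (1) give
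$$I(\theta;D\mid\mathcal W)\le I(\theta;D\mid\mathcal Z)=I(\theta;D)+I(\theta;\mathcal Z\mid D)-I(\theta;\mathcal Z)\le m\,\mathbb Ec_1(\lambda)+C\epsilon m.\tag{8.9}$$
Since $A$ is a statistic,
$$I(\theta;A\mid\mathcal Z)\le\tfrac12K^2v+I(\theta;A\mid\mathcal W)=\tfrac12K^2v+I(\theta;D\mid\mathcal W)-I(\theta;D\mid A,\mathcal W).$$
Subtracting (8.8) from (8.9) proves part (2). ∎

### 8.4. Proof of Proposition 2.2

By symmetry, $\mathrm{err}_t$ does not depend on $\theta$. It is the minimum mean squared error for a random sign at signal-to-noise ratio $t/n$. Since $t_N\le2n$, equation (2.1) bounds $N/t_N-1$ below by an absolute constant. Hence $c_N(T)\ge3cm$ for some $c>0$.

For small $\epsilon$, Proposition 7.1 now gives
$$I(\theta;D)\ge I(\theta;D_N)-C\epsilon m\ge I(\theta;\mathcal Z)+2cm.$$

Let $A=(X',y')=(\sqrt{1-a^2}X+aG,\ y+ag)$, with independent standard Gaussian $G$ and $g$. Its length is at most $m^2\log(1/a)+\frac m2\log(1+2/a^2)$.

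Because $\|\theta\|=1$, we can write $y'=\sqrt{1-a^2}X'\theta+\sqrt{1+2a^2}\,\xi'$, with $\xi'$ standard Gaussian and independent of $(X',\theta)$. Information is concave in the signal-to-noise ratio, so $I(\theta;A)\ge(1-3a^2)I(\theta;D)$. For a small absolute constant $a$, it follows that
$$I(\theta;A\mid\mathcal Z)\ge I(\theta;A)-I(\theta;\mathcal Z)\ge cm.\qquad∎$$

## 9. Proofs for Sections 3 and 4

### 9.1. Proof of Theorem 4.1

(1). Fix $\theta$, and consider a fold that is independent of its predictor. Given $e$ with $\kappa\le1$, Lemma 6.3 shows that (4.1) is Gaussian with mean $\delta\theta+\delta(\chi-1)w$ and covariance $\delta(I-\kappa ww^\top/\varsigma^2)$. Its relative entropy with respect to $\mathcal N(\delta\theta,\delta I)$ is at most
$$\tfrac12\delta(\chi-1)^2\|w\|^2+\tfrac12\log\varsigma^2.$$
This has mean at most $6K^2$, because $\delta\le b$.

Fix a run. Its state after fold $\ell$ consists of the path so far and the unused folds. Let $P_\ell$ be the sub-probability law of this state on the event of no abort. Let $Q_\ell$ be the law under which the path follows (1.2) independently of the unused folds. Let $\mathcal K$ be the sub-Markov kernel of conversion $\ell$.

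Complete $Q_{\ell-1}\mathcal K$ to a probability law by inserting a genuine increment whenever the conversion aborts. The completed law has relative entropy at most $6K^2$ with respect to $Q_\ell$. By data processing, every test $0\le\psi\le1$ satisfies
$$Q_{\ell-1}\mathcal K\psi\le\varpi_1(Q_\ell\psi),\qquad \varpi_1(x)=1\wedge\frac{6K^2+\log2}{\log(1/x)}.$$
Since $P_\ell=P_{\ell-1}\mathcal K$, induction from the initial fold gives
$$P_\ell\psi\le\varpi_1^{\circ(\ell+1)}(Q_\ell\psi).\tag{9.1}$$
Summing over the at most $L$ runs proves part (1).

(2). Put $N=j+Lb'$, which lies in $[(1-3\epsilon)m,m]$ for large $m$. Let $\lambda(\theta)$ be $t_N(\theta)/N$ rounded up to a multiple of $1/L$. It suffices to show that this run is completed with probability tending to one.

The initial fold has $\kappa\le\chi(1+K^2)/\Lambda$, so it aborts with vanishing probability. For fold $\ell$, apply Proposition 7.2-(1) with $T=N\lambda(\theta)$, $k=(L-\ell)b'$ and $d=b'$. Here $d+\mathsf e\le Cm/L$. Under $Q_{\ell-1}$, with $\theta\sim\pi$, we obtain
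$$\kappa\le(1-\epsilon)\lambda(1+\|w\|^2)\chi\le(1-\epsilon)\big(1+C(\epsilon L)^{-1/2}\big)+o_{\mathbb P}(1).$$
For large $C_0$, the deterministic term is below $1$. By (9.1), the actual probability of aborting at fold $\ell$ also vanishes. The number of folds is fixed, and all bounds are uniform in $n$ and $\pi$.

(3). Put $t=(1-\eta)t_*$ with $\eta<1/2$. By part (2) and Assumption B,
$$\lim_{\epsilon\to0}\limsup_{m\to\infty}\mathbb P(\hat\tau<t)=0.\tag{9.2}$$
Let $a(z)$ be the Bayes action at precision $t$, and let $\rho(z)$ be its posterior risk.

Conditioning the posterior on a set of mass at least $\beta$ changes the mean of a $1$-Lipschitz function by at most $\omega(\log(1/\beta)/m)$. Hence $\mathsf L(\theta,a(Z_t))-\rho(Z_t)\to0$ in probability.

Next, $\mathrm{KL}(\pi_t(\cdot\mid z')\|\pi_t(\cdot\mid z))\le2K\|z-z'\|$, so $|\rho(z)-\rho(z')|\le\omega(2K\|z-z'\|/m)$. Gaussian isoperimetry gives $\rho(Z_t)-\bar\rho(\theta)\to0$ in probability, where $\bar\rho(\theta)=\mathbb E[\rho(Z_t)\mid\theta]$.

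By part (1), $\mathsf L(\theta,a(\hat Z_t))-\bar\rho(\theta)\to0$ in probability on $\{\hat\tau\ge t\}$. The risk of the rule is thus at most $\mathsf R_t^{\rm seq}(\mathsf L)+2K\,\mathbb P(\hat\tau<t)+o(1)$.

Finally, $I(\theta;Z_{t_*}\mid Z_t)\le K^2\eta m$, so Assumption C gives $\mathsf R_t^{\rm seq}(\mathsf L)\le\mathsf R_{t_*}^{\rm seq}(\mathsf L)+\omega(K^2\eta)$. Choose $\eta$ small, and then $\epsilon$ small. ∎

### 9.2. Proof of Theorem 3.1

(1). Apply Theorem 2.1 with $\epsilon\to0$ so slowly that $m\ge\epsilon^{-200}$ and $H_m\le\epsilon^3m^2$. Continue the path beyond $T$ with independent noise. Assumption B gives $\mathbb E|T-t_*|=o(m)$.

The observation $(T,Z_{[0,T\vee t_*]})$ determines both $\mathcal Z$ and $Z_{t_*}$. Its conditional information about $\theta$, given either one, is at most $H(T)+K^2\mathbb E|T-t_*|=o(m)$. The same bound holds given $(D,\mathcal Z)$ or $(A,\mathcal Z)$. Part (1) follows from the chain rule.

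(2). Fix a small $\eta>0$. Apply Proposition 7.2-(1) with $N=j=m$, $k=0$, $T=t_*$, $h=\eta m$ and $d=\eta^2m$. Here $\mathsf e=o_{\mathbb P}(m)$. We obtain a function of $Z_{[0,t_*-\eta^2m]}$ with squared error at most $r_*+C\eta+o_{\mathbb P}(1)$.

By Theorem 4.1-(1) and (9.2), which does not use Assumption C, the same function of $\hat Z$ obeys this bound outside an event of arbitrarily small probability. Letting $\eta\to0$ gives
$$\mathrm{mmse}(\theta\mid Z_{t_*})\vee\mathrm{mmse}(\theta\mid D)\le r_*+o(1).$$

Next apply Proposition 7.2-(2) with $j=\lceil\eta m\rceil$, $N=m+j$, $k=m$, $T=\lceil t_N(\theta)\rceil$ and $h=\eta j$. Let $Q$ be the coupled $Z_{t_*}$, and draw the path in $\mathcal F_m$ afresh. Diminishing returns gives $I(\theta;Q\mid\mathcal F_m)\le I(\theta;Q\mid D)=o(m)$. Letting $\eta\to0$ and using Assumption B, we find
$$\mathrm{mmse}(\theta\mid D,Z_{t_*})\ge r_*-o(1).$$

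All three errors therefore equal $r_*+o(1)$. By the Pythagorean identity, $\mathbb E[\theta\mid D,Z_{t_*}]-\hat\theta_{t_*}^{\rm seq}\to0$ in $L^2$. The same identity, applied to $\tilde\theta$, proves the claim. ∎

### 9.3. Proof of Theorem 3.2

Use the coupling of Theorem 3.1, with $Z=Z_{t_*}$. Assumption C and Jensen's inequality give
$$\mathbb EW_1\big(\mathrm{Law}(\theta\mid A,Z),\ \pi_{t_*}(\cdot\mid Z)\big)\le\omega\big(I(\theta;A\mid Z)/m\big)\to0.$$
Given $(A,Z)$, couple $\theta$ optimally with $\theta'\sim\pi_{t_*}(\cdot\mid Z)$. This proves part (1).

Taking $A$ to be the regression Bayes action gives $\mathsf R^{\rm seq}_{t_*}(\mathsf L)\le\mathsf R^{\rm reg}(\mathsf L)+o(1)$. The reverse inequality follows from Theorem 4.1-(3). ∎
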